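# The Exact Convergence Threshold of the Integro-Differential Model of Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Heredia modeled Adam by a first-order integro-differential equation whose memory terms are evaluated one step ahead. His convergence theorems assume that a global solution exists and that a "shift-defect" inequality holds along it. In this paper we remove both hypotheses. Global solutions always exist. When $1-\beta_2<4(1-\beta_1)$, all of them converge for every $L$-smooth strongly convex objective if and only if $(1-\beta_1)\alpha L/\epsilon\le\kappa_*$, where $\kappa_*$ is an explicit function of $\beta_1$ with values between $37.4$ and $4\pi^2$. Strictly below this threshold the convergence is exponential. For nonconvex objectives the threshold has order $\sqrt{1-\beta_1}$, and we obtain Łojasiewicz rates below it. The thresholds hold for both the norm and the diagonal versions of Adam.

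## 1 Introduction

Consider the problem
$$\min_{\theta\in\mathbb R^n} f(\theta)$$
for a differentiable function $f$. Gradient descent with learning rate $\alpha$ is commonly studied through the flow $\dot\theta=-\nabla f(\theta)$. Adam (Kingma and Ba, 2015) also keeps moving averages $m$ and $v$ of the gradient $g$ and of its square. Heredia (2024) therefore proposed to describe it by an integro-differential equation.

In that model, $\dot\theta(t)$ depends on $m(t+\alpha)$ and $v(t+\alpha)$. The equation is thus of advanced type, so the usual existence theory does not apply and the usual energy need not decrease. Theorems 3 and 6 of Heredia (2024) prove convergence under three hypotheses:

1. a global solution exists;
2. $(\beta_1,\beta_2)$ satisfies a scalar condition, which implies $1-\beta_2<4(1-\beta_1)$;
3. for some $\sigma_\alpha$ below a constant $c_\beta<1$, the solution obeys the shift-defect estimate
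$$\langle g(t)-g(t+\alpha),m(t+\alpha)\rangle\ge-\sigma_\alpha\|m(t+\alpha)\|^2,\qquad t\ge0.$$

The third hypothesis concerns the unknown trajectory, and it is restrictive. In one dimension it forces $g(t)=g(t+\alpha)$ whenever $m(t+\alpha)$ changes sign.

We replace it by a condition on the data. Let $L$ be a Lipschitz constant of $\nabla f$, let $\epsilon$ be Adam's stabilizer, and put
$$b:=1-\beta_1,\qquad b_2:=1-\beta_2,\qquad \kappa:=\frac{b\,\alpha L}{\epsilon}.$$
Let $\omega_*$ be the unique root in $(3\pi/2,2\pi)$ of $\omega+\arctan(b/\omega)=2\pi$, and define
$$\kappa_*:=\omega_*\sqrt{\omega_*^2+b^2},\qquad \kappa_\circ:=2\sqrt{1-\beta_1^2}.$$

Our contributions are the following. The convergence statements assume $b_2<4b$.

- Global solutions exist for every $C^1$ objective and all parameters (Theorem 1).
- For convex objectives, the gradient tends to zero along every solution if $\kappa\le\kappa_*$. If $\kappa<\kappa_*$ and the minimum is attained, the trajectory converges to a minimizer, exponentially fast in the strongly convex case (Theorem 2).
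- The constant is exact. For every $\kappa>\kappa_*$, some one-dimensional quadratic has a solution that oscillates forever (Theorem 3). For the norm version we also bound the residual gradient above the threshold (Corollary 1).
- For nonconvex objectives, $\kappa\le\kappa_\circ$ suffices, with Łojasiewicz rates when the inequality is strict (Theorem 4). This bound is optimal up to an absolute factor (Theorem 5).

The rest of the paper is arranged as follows.

**Sec. 2. The Adam Algorithm.** We recall the two versions of the method.

**Sec. 3. Continuous-Time Model.** We define the flow and construct its solutions.

**Sec. 4. Convergence Analysis.** We prove a general dissipation inequality, and apply it first to convex and then to nonconvex objectives.

### 1.1 Notation

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean product and norm. A subscript $i$ denotes a coordinate, and repeated indices are not summed.
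- After Definition 1, trajectories are regarded as functions of the iteration time $s=t/\alpha$, and a prime on them means $d/ds$.
- $C$ and $c_0$ are positive constants that may change from line to line. Unless stated otherwise, they may depend on the parameters, on $f$ and on the solution, but not on time.
- Convolution is written $*$, and a hat denotes the Fourier transform.

### 1.2 Related Work

**Differential equations for Adam:** Belotto da Silva and Gazeau (2020) and Barakat and Bianchi (2021) prove convergence for ordinary differential equations that model Adam. The factor $4$ between the two averaging rates comes from that theory, and Barakat and Bianchi also obtain Łojasiewicz rates. Recent extensions treat weight decay (Wang and Ning, 2026) and mean-field limits (Huffman and Cohen, 2026). These models have no forward shift, and the shift is what produces the threshold studied here.

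**Memory models:** Gould and Tanaka (2024) write the moments as integrals and bound the ratio $m/\sqrt v$. Lemma 1 is a bound of that kind. Heredia (2026) develops a second-order version of the shifted model, with rate estimates up to remainders that depend on $\alpha$.

**Control-theoretic methods:** We use the multipliers of Popov (1961) and of Zames and Falb (1968), combined as integral quadratic constraints (Megretski and Rantzer, 1997). Lessard, Recht and Packard (2016) applied this approach to optimization. Shifted positive-real multipliers for gains with a one-sided bound on their logarithmic derivative are also classical (Freedman and Zames, 1968; Narendra and Taylor, 1973). For discrete RMSProp, Dimitrieski et al. (2026) prove global stability on strongly convex objectives when $\alpha<2\epsilon/L$.

To our knowledge, the conditional theorems of Heredia (2024) are the only earlier convergence theorems for the first-order shifted Adam flow. The main new ingredient below is a pair of multipliers, one for the objective and one for the adaptive gain, that loses nothing at the critical frequency $\omega_*$.

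## 2 The Adam Algorithm

Fix $\alpha,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$. Starting from $m=v=0$, iteration $j$ of Adam computes $g=\nabla f(\theta)$ and sets
$$m_i\leftarrow\beta_1m_i+b\,g_i,\qquad v_i\leftarrow\beta_2v_i+b_2G_i,\qquad \theta_i\leftarrow\theta_i-\alpha\,\frac{m_i/(1-\beta_1^j)}{\sqrt{v_i/(1-\beta_2^j)}+\epsilon}.$$
In the *diagonal version* of Kingma and Ba, $G_i=g_i^2$. In the *norm version* studied by Heredia, $G_i=\|g\|^2$. We treat both unless stated otherwise.

## 3 Continuous-Time Model for Adam

**Definition 1 (Heredia, 2024, Proposition 3).** A *solution of the Adam flow* is a function $\theta\in C^1([0,\infty),\mathbb R^n)$ such that, for all $t\ge0$,
$$\dot\theta_i(t)=-\frac{m_i(t+\alpha)/(1-\beta_1^{1+t/\alpha})}{\sqrt{v_i(t+\alpha)/(1-\beta_2^{1+t/\alpha})}+\epsilon}.\tag{1}$$
Here $g=\nabla f(\theta)$, and in the time $s=t/\alpha$ the moments are
$$m_i(s)=b\int_0^se^{-b(s-\tau)}g_i(\tau)\,d\tau,\qquad v_i(s)=b_2\int_0^se^{-b_2(s-\tau)}G_i(\tau)\,d\tau.$$

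**Lemma 1.** For every continuous $g$ and $0\le\ell\le s$,
$$|m_i(s)|\le e^{-b\ell}|m_i(s-\ell)|+b\sqrt{\ell/b_2}\;e^{(b_2/2-b)_+\ell}\sqrt{v_i(s)}.$$

*Proof.* Split the integral for $m_i(s)$ at $s-\ell$. On $[s-\ell,s]$, apply the Cauchy–Schwarz inequality and $g_i^2\le G_i$. ∎

**Theorem 1 (Global existence).** For every $f\in C^1(\mathbb R^n)$, every $\theta_0$ and all parameters, the Adam flow has a solution with $\theta(0)=\theta_0$.

*Proof.* Write (1) as $\theta'=\mathcal A[\theta]$. Lemma 1 with $\ell=s$ gives $\|\mathcal A[\theta](s)\|\le Ce^s$ for every continuous path, with $C$ independent of the path.

Let $\mathcal S$ be the set of locally Lipschitz paths with $\theta(0)=\theta_0$ and $\|\theta'(s)\|\le Ce^s$ almost everywhere. It is convex, and by Arzelà–Ascoli it is compact for locally uniform convergence. The map $\theta\mapsto\theta_0+\int_0^{\cdot}\mathcal A[\theta]$ sends $\mathcal S$ into itself. It is continuous, because its values on $[0,N]$ depend continuously on $\theta|_{[0,N+1]}$. The Schauder–Tychonoff theorem gives a fixed point, which is a solution. ∎

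We do not claim uniqueness. The convergence results below apply to every solution, with no growth assumption.

## 4 Convergence Analysis of the Continuous-Time Dynamics

### 4.1 General Assumptions

**Assumption 1.** The function $f$ is bounded below and $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** $b_2<4b$.

Heredia's scalar condition implies Assumption 2, as one sees by letting $q\to\infty$ in his Definition 3. Both assumptions are in force throughout this section, although Theorems 3 and 5 do not use Assumption 2.

We normalize the variables by
$$x=bL\theta,\qquad F(x)=b^2Lf(\theta),\qquad r=bg,\qquad p=-x',\qquad \mu(s)=m(s+1),\qquad y_i(s)=\frac{\sqrt{v_i(s+1)}}{\epsilon}.$$
Then $F$ is $1$-smooth, and the flow becomes
$$m'+bm=r=\nabla F(x),\qquad p_i=k_i\mu_i,\qquad k_i(s)=\frac{\kappa}{(1-\beta_1^{s+1})\big(1+y_i(s)/\sqrt{1-\beta_2^{s+1}}\big)}.\tag{2}$$
We write $F(s)$ for $F(x(s))$. Smoothness and the definition of $v$ give
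$$\|r'\|\le\|p\|\ \text{ a.e.},\qquad e^{b_2s/2}y_i(s)\ \text{ is nondecreasing}.\tag{3}$$

**Lemma 2 (Subexponential growth).** Along every solution, $p$, $r$, $m$ and $y$ are $O(e^{\zeta s})$ for every $\zeta>0$.

*Proof.* Suppose that $p=O(e^{\zeta s})$, which holds for $\zeta=1$ by Lemma 1. Then $r$, $m$ and $y$ are also $O(e^{\zeta s})$. Put $\gamma_0=(b_2/(2b)-1)_+<1$. Lemma 1 with $\ell=\min\{s,\zeta s/b\}$ gives
$$|m_i(s)|\le C+C\sqrt s\,e^{\gamma_0\zeta s}\sqrt{v_i(s)}.$$
By (2), $p=O(e^{\zeta's})$ with $\zeta'=(1+\gamma_0)\zeta/2$. Now iterate. ∎

The next definition collects the frequency-domain information that yields dissipation. Let $S(z)=\int_0^1e^{-z\tau}d\tau$.

**Definition 2.** A *certificate at level $K>0$* consists of numbers $\rho\in\{0,1\}$, $c<\rho$, $\sigma>0$, $a_*>b_2/4$, and a real measure $\lambda$ on $[0,\infty)$ with $\int e^{a\tau}|\lambda|(d\tau)<\infty$ for all $a<a_*$. With
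$$\Lambda(z)=\int e^{-z\tau}\lambda(d\tau),\qquad \Gamma(z)=(z+b)\big(\rho S(z)-ce^{-z}\big),\qquad \chi(\omega)=\Lambda(i\omega)-\Gamma(i\omega),$$
$$U(\omega)=\rho(1-\cos\omega)+\frac{\sigma\omega^2}{K},\qquad V(\omega)=\operatorname{Re}\Lambda(i\omega)-\sigma,$$
we require:

- **(C1)** $\inf_{\omega\in\mathbb R}\operatorname{Re}\Lambda(-a+i\omega)>0$ for $0<a<a_*$;
- **(C2)** $K|\chi(\omega)|^2\le4(\omega^2+b^2)U(\omega)V(\omega)$ for all $\omega\in\mathbb R$.

Condition (C2) implies $\chi(0)=0$ and $V\ge0$.

In Lemmas 3–5 we fix a certificate and a solution. We assume that $f$ is convex if $\rho=1$, and that
$$\kappa\le K,\qquad\text{or}\qquad \liminf_{s\to\infty}y_i(s)>\frac{\kappa/K-1}{1-b_2/(4a_*)}\ \text{ for every } i.\tag{H}$$
Define
$$u_i=\frac K\kappa(1+y_i)-1,\qquad D=\sum_iu_ip_i^2,\qquad E=\sum_i(1+u_i)p_i^2.$$
Note that $\|p\|^2\le CE$. By (H), there are $s_0\ge1$ and $a\in[b_2/4,a_*)$ such that, on $[s_0,\infty)$,
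$$u_i\ge\frac{b_2}{4a}\frac K\kappa\,y_i\ge0,\qquad e^{2as}u_i(s)\ \text{ is nondecreasing}.\tag{4}$$
The second statement follows from the first and (3), which together give $u_i'\ge-2au_i$.

**Lemma 3 (Dissipation).** For every sufficiently small $\nu>0$ and all $s_0\le N_1\le N_2$,
$$F(N_2)+c_0\int_{N_1}^{N_2}D\le F(N_1)+C\mathcal B(N_1)+C\mathcal B(N_2),\tag{5}$$
where
$$\mathcal B(N)=e^{-\nu N}+\int_0^\infty e^{-\nu|N-s|}E(s)\,ds.$$

*Proof.* Let $I=[N_1,N_2]$, and write $A\succeq A'$ for $A\ge A'-C\mathcal B(N_1)-C\mathcal B(N_2)$. Extend $m$, $p$ and $r'$ by zero to negative times.

**(a) A local estimate.** Let $s\ge1$ and $s'\in[s,s+1]$. Average $r=m'+bm$ against a translate of a fixed smooth probability density supported in $(s,s+1)$, and integrate by parts. Together with (3), this gives
$$|r_i(s')|\le C\int_{s-1}^s|\mu_i|+\int_s^{s+1}\|p\|.\tag{6}$$
For $\tau\in[s-1,s]$ we have $|\mu_i(\tau)|\le C(1+y_i(\tau))|p_i(\tau)|$ and $1+y_i(\tau)\le C(1+y_i(s))$. Hence $|p_i(s)\mu_i(\tau)|\le C(E(s)+E(\tau))$, and
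$$|\langle p(s),r(s')\rangle|\le CE(s)+C\int_{s-1}^{s+1}E.\tag{7}$$

**(b) The objective.** We always have $F'=-\langle r,p\rangle$. If $f$ is convex, the standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) gives
$$F(s)-F(s+1)\ge\int_s^{s+1}\langle p(\tau),r(s+1)\rangle\,d\tau+\tfrac12\|r(s+1)-r(s)\|^2.$$
Integrate this over $s\in I$. By (7), the left side becomes $F(N_1)-F(N_2)$ up to $C\mathcal B(N_1)+C\mathcal B(N_2)$.

The double integral on the right is that of $\langle p(\tau),r(s')\rangle$ over $s'\in I+1$ and $s'-\tau\in[0,1]$. Replacing the condition $s'\in I+1$ by $\tau\in I$ affects only $\tau\in[N_1,N_1+1]\cup[N_2,N_2+1]$, where (7) applies again. For either value of $\rho$ we obtain
$$(\rho-c)\big(F(N_1)-F(N_2)\big)\succeq\int_I\Big(\langle p,\Gamma\mu\rangle+\frac\rho2\Big\|\int_s^{s+1}r'\Big\|^2\Big)ds,\tag{8}$$
where $\Gamma\mu(s):=\rho\int_s^{s+1}r-c\,r(s)$. As an operator on $\mu$, this has symbol $\Gamma$.

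**(c) Splitting the multiplier.** Since $r=m'+bm$, we can write $\lambda*\mu-\Gamma\mu=c\,m'+\lambda_1*m$. Here $\lambda_1$ is a measure on $[-1,\infty)$ with an exponentially small tail and total mass $\chi(0)=0$. Hence $\lambda_1*m$ is the convolution of $m'$ with an exponentially decaying function. Moreover,
$$m'(s)=e^{-bs}r(0)+\int_0^se^{-b(s-\tau)}r'(\tau)\,d\tau.$$
It follows that, for some $\nu_0>0$,
$$\lambda*\mu-\Gamma\mu=J*r'+O(e^{-\nu_0s}),\qquad |J(\tau)|\le Ce^{-\nu_0|\tau|},\qquad |\hat J(\omega)|^2=\frac{|\chi(\omega)|^2}{\omega^2(\omega^2+b^2)}.$$
By (2) and Lemma 2, after decreasing $\nu_0$, we also have $K\mu=p+up+O(e^{-\nu_0s})$, where $(up)_i=u_ip_i$.

Insert both identities in (8), and add the nonpositive term $\frac\sigma K(\|r'\|^2-\|p\|^2)$. For $\nu<\nu_0$, Lemma 2 absorbs the exponentially small errors, and
$$(\rho-c)\big(F(N_1)-F(N_2)\big)\succeq\frac1K\int_I\langle p,\lambda*(up)\rangle+\int_I\mathcal Q,\tag{9}$$
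where
$$\mathcal Q=\frac1K\langle p,\lambda*p\rangle-\langle p,J*r'\rangle+\frac\rho2\Big\|\int_s^{s+1}r'\Big\|^2+\frac\sigma K\big(\|r'\|^2-\|p\|^2\big).$$

**(d) Truncation.** In (9), replace $p$ and $r'$ by $p\mathbf 1_I$ and $r'\mathbf 1_I$, and integrate over $\mathbb R$. The third term of $\mathcal Q$ changes only within distance $1$ of an endpoint of $I$. The convolution terms change only by products of values at two times on opposite sides of an endpoint. By (3), for $\tau\ge0$,
$$|p_i(s)\,u_i(s-\tau)\,p_i(s-\tau)|\le Ce^{b_2\tau/4}\big(E(s)+E(s-\tau)\big),$$
and the other products obey this bound without the exponential factor. So if $\nu<\nu_0$ and $b_2/4+\nu<a_*$, the total change is at most $C\mathcal B(N_1)+C\mathcal B(N_2)$.

**(e) Positivity.** For the truncated functions, Plancherel's identity and (C2) give
$$\int_{\mathbb R}\mathcal Q=\frac1{2\pi}\int_{\mathbb R}\Big(\frac VK\|\hat p\|^2-\operatorname{Re}\langle\hat p,\hat J\,\widehat{r'}\rangle+\frac U{\omega^2}\|\widehat{r'}\|^2\Big)d\omega\ge0.$$
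For the remaining term, put $\tilde u=e^{2as}u_i$ and $\tilde p=e^{-as}p_i\mathbf 1_I$. The $i$-th coordinate of $\int\langle p,\lambda*(up)\rangle$ equals
$$\int e^{a\tau}\int\tilde u(s)\,\tilde p(s)\,\tilde p(s+\tau)\,ds\,\lambda(d\tau).$$
By (4), on $I$ the function $\tilde u$ is a nonnegative superposition of indicators $\mathbf 1_{[s_1,\infty)}$. For one such indicator, both factors $\tilde p$ may be replaced by $\tilde p\mathbf 1_{[s_1,\infty)}$, because $\tau\ge0$. Plancherel's identity and (C1) then give the lower bound $c_0\int_{s_1}^\infty\tilde p^2$.

Superposing these bounds and summing over $i$ gives $c_0\int_ID$. Since $\rho-c>0$, (5) follows. ∎

The term $\mathcal B(N_2)$ in (5) involves the future of the trajectory and has the unfavorable sign. The next lemma removes it by means of Lemma 2.

**Lemma 4 (Stationarity).** We have $\int_{s_0}^\infty D<\infty$. Moreover $f(\theta)$ converges, and $g$, $m$, $v$ and $\dot\theta$ tend to zero.

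*Proof.* We first bound $E$ in terms of $D$. Let $s\ge s_0$. If $u_i(s)\ge1$, then $(1+u_i)p_i^2\le2u_ip_i^2$ at $s$.

Otherwise, let $j$ be the least positive integer with $u_i(s-j)\ge1$ or $s-j<s_0$. Then $y_i\le C$ at $s,s-1,\dots,s-j+1$, and by (3) also at $s-j$. Applying Lemma 1 with $\ell=1$ repeatedly gives $|p_i(s)|\le C+Ce^{-bj}|p_i(s-j)|$. In all cases,
$$E(s)\le C+C\sum_{0\le j\le s-s_0}e^{-2bj}D(s-j).$$
For $\nu<2b$ this yields
$$\mathcal B(N)\le C+C\int_{s_0}^\infty e^{-\nu|N-s|}D(s)\,ds.\tag{10}$$

Since $F$ is bounded below, (5) gives $\int_{s_0}^ND\le C+C\mathcal B(N)$. Multiply by $\zeta e^{-\zeta N}$, with $0<\zeta<\nu/2$, and integrate over $N\ge s_0$. By (10),
$$D_\zeta:=\int_{s_0}^\infty e^{-\zeta s}D(s)\,ds\le C+C\zeta D_\zeta,$$
with $C$ independent of $\zeta$. Lemma 2 shows that $D_\zeta<\infty$. Letting $\zeta\downarrow0$ gives $\int_{s_0}^\infty D<\infty$.

Now (10) and (5) show that $\mathcal B$ and $F$ are bounded. Smoothness gives $\|r\|^2\le2(F-\inf F)$, so $r$, $m$, $v$, $p$ and $r'$ are bounded, and $k_i\ge c_0$. By (4), the uniformly continuous function $y_i\mu_i^2$ is integrable, so it tends to zero. For each fixed $\ell$, Lemma 1 gives
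$$|\mu_i|^3\le Ce^{-b\ell}+C_\ell\,y_i\mu_i^2.$$
Hence $m\to0$. Since $m'=r-bm$ is Lipschitz, also $m'\to0$. Therefore $r$, $v$, $p$ and $\mathcal B$ tend to zero. Finally, (5) gives $\limsup F\le\liminf F$. ∎

**Lemma 5 (Rates).** Let $\kappa<K$. Then $p$, $m$, $r$ and $y$ belong to $L^2(0,\infty)$. Suppose also that, for some $\gamma\in[\frac12,1)$ and all large times,
$$|f(\theta)-f_\infty|^\gamma\le C\|g\|,\qquad f_\infty:=\lim f(\theta).$$
Then the trajectory has finite length, and its limit $\theta_\infty$ satisfies
$$\|\theta(t)-\theta_\infty\|\le\begin{cases}Ce^{-c_0t},&\gamma=\frac12,\\ Ct^{-(1-\gamma)/(2\gamma-1)},&\gamma>\frac12.\end{cases}\tag{11}$$

*Proof.* The $u_i$ are bounded and at least $K/\kappa-1>0$. So $D$, $E$, $\|p\|^2$ and $\|\mu\|^2$ are comparable, and all are integrable. By (6), $r\in L^2$ and $\|r(N)\|^2\le C\mathcal B(N)$. It follows that $v\in L^1$, that is, $y\in L^2$.

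Letting $N_2\to\infty$ in (5) gives $\int_N^\infty E\le C\mathcal B(N)^{1/(2\gamma)}$ for large $N$. Put $R(N)=\int_N^\infty\mathcal B$. By Fubini's theorem,
$$\frac1\nu\int_N^\infty E\le R(N)\le C\mathcal B(N)+C\int_N^\infty E.$$
Hence $R'=-\mathcal B\le-c_0R^{2\gamma}$. Thus $\int_N^\infty\|p\|^2$ decays exponentially if $\gamma=\frac12$, and is $O(N^{-1/(2\gamma-1)})$ otherwise. Applying Cauchy–Schwarz on the intervals $[2^jN,2^{j+1}N]$ and summing gives the claim. ∎

### 4.2 Case I: Convex Objective Functions

For a quadratic of curvature $L$ and a constant gain $k_i=K$, the characteristic function of (2) is
$$\Delta_K(z)=z^2+bz+Ke^z.$$
By the definition of $\kappa_*$, $\Delta_{\kappa_*}(i\omega_*)=0$. We construct a certificate at exactly this level, by arranging a double zero in (C2) at $\omega_*$.

**Lemma 6 (The critical certificate).** There is a certificate at level $\kappa_*$ with $\rho=1$ and $a_*=\min\{b,0.3\}$.

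*Proof.* We have $a_*>b_2/4$ by Assumption 2 and $b_2\le1$. Put $K=\kappa_*$ and $\varphi=2\pi-\omega_*$, so that $\tan\varphi=b/\omega_*$ and $K=\omega_*^2\sec\varphi$. For $0<b\le1$,
$$6.12\le\omega_*\le2\pi,\qquad 0.157b\le\varphi\le0.164b,\qquad 37.4\le K\le4\pi^2<39.5.$$
Let $d=\min\{b,\frac12\}$ and $B=1-d/2$. We use $0\le b-d\le d\le\frac12$ repeatedly. Take
$$\Lambda(z)=d-bc+B(1-e^{-Tz})+(b-d)S(z),\qquad T=1-\delta.$$

**(a) Choice of $\delta$, $c$ and $\sigma$.** Parametrize $\delta$ by $\psi=\varphi+\omega_*\delta\in[\varphi,d/2]$. Then $\Lambda(i\omega_*)=P-iQ$, where
$$Q=B\sin\psi+(b-d)\frac{1-\cos\varphi}{\omega_*},\qquad P=d-bc+B(1-\cos\psi)-(b-d)\frac{\sin\varphi}{\omega_*}.$$
Define
$$c=\frac{Q\omega_*-b}{K},\qquad 2\sigma=P-(\sec\varphi-1).\tag{12}$$
We choose $\psi$ so that
$$Q=qP,\qquad q:=\frac{1+\cos^2\varphi}{\omega_*-\sin\varphi\cos\varphi}\in[0.31,\,0.337].\tag{13}$$
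To see that this is possible, note that
$$bc\le\frac{Q^2}4,\qquad B(1-\cos\psi)\le\frac d{16},\qquad (b-d)\frac{\sin\varphi}{\omega_*}\le0.027d,\qquad \sec\varphi-1\le0.027d.$$
At $\psi=\varphi$ we have $Q\le d/4$ and $P\ge0.96d$, so $Q<qP$. At $\psi=d/2$ we have $Q\ge0.37d$, hence $c\ge0$ and $qP\le0.36d<Q$. So (13) has a solution, which we fix.

If $c\ge0$, then $Q=qP\le0.36d$ and $bc\le0.033d^2$. If $c<0$, then $P\ge0.973d$, so $1.84d\le Q\omega_*<b\le2d$ and $|bc|\le0.009d^2$. In both cases $0.29d\le Q\le0.36d$, and
$$|bc|\le0.033d^2,\quad 0\le\delta\le0.057d,\quad BT^2\ge0.7,\quad 0.46d\le\sigma\le0.54d,\quad V_0:=d-bc-\sigma\ge0.45d.\tag{14}$$
Since $c\,\omega_*=Q\cos\varphi-\sin\varphi$, we also have
$$\omega_*(B\delta-c)=B(\psi-\sin\psi)+(1-\cos\varphi)\Big(Q-\frac{b-d}{\omega_*}\Big)+(\sin\varphi-B\varphi).$$
The three terms are nonnegative, and they are at most $0.0105bd$, $0.0049bd$ and $0.082bd$ respectively. Therefore
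$$0\le B\delta-c\le0.016\,bd.\tag{15}$$
In particular $c\le\delta<1$.

**(b) Condition (C1).** Suppose $b\le\frac12$ and $0<a<b$. Since $B(e^b-1)\le b$,
$$\operatorname{Re}\Lambda(-a+i\omega)\ge b(1-c)-TB(e^a-1)>b(\delta-c)\ge0.$$
Suppose $b>\frac12$ and $0<a<0.3$. Since $\sin\omega/\omega\ge-0.22$ and $\int_0^1(e^{a\tau}-1)\,d\tau\le0.17$, we have $\operatorname{Re}S(-a+i\omega)\ge-0.39$. Hence
$$\operatorname{Re}\Lambda(-a+i\omega)\ge0.491-0.75(e^{0.3}-1)-0.195>0.03.$$

It remains to prove (C2). By evenness, it suffices to show that for $\omega\ge0$,
$$\Psi(\omega):=4UV-\frac{K|\chi|^2}{\omega^2+b^2}\ge0,\qquad\text{where}\quad V=V_0+B(1-\cos T\omega)+(b-d)\frac{\sin\omega}\omega.$$

**(c) $\Psi$ has a double zero at $\omega_*$.** With $z=i\omega$, put
$$W=-\frac{z(z+b)e^{-z}}K,\qquad M=\frac K{\omega^2}(1-e^z+cz),\qquad X=\frac{\omega^2+b^2}KU.$$
Then $\Gamma=-WM$ and $X=|W|^2(\operatorname{Re}M+\sigma)$. Expanding the squares gives
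$$\frac{\omega^2+b^2}K\,\Psi=4XY-|\chi-2X|^2,$$
where
$$Y:=X+\operatorname{Re}\Gamma-\sigma=\operatorname{Re}\big[(W-1)(\overline M+2\sigma)\big]+|W-1|^2(\operatorname{Re}M+\sigma).$$
At $\omega_*$ we have $W=1$. By (12), there we also have $M=\sec\varphi-1+iQ$ and $\Lambda=\overline M+2\sigma$. Hence $\chi=\Lambda+M=2X$ and $Y=0$ at $\omega_*$. Finally,
$$\omega_*W'(\omega_*)=1+\cos^2\varphi-i(\omega_*-\sin\varphi\cos\varphi),$$
so $Y'(\omega_*)=\operatorname{Re}[W'(\omega_*)(P-iQ)]=0$ by (13). Thus $\Psi(\omega_*)=\Psi'(\omega_*)=0$.

**(d) Frequencies with $|\omega-2\pi|\ge1$.** Direct substitution gives
$$\chi=d\Big(\frac{1+e^{-z}}2-S(z)\Big)-bc(1-e^{-z})+e^{-z}\big(cz-B(e^{\delta z}-1)\big)=d\,z\,e^{-z/2}w(\omega),$$
where
$$w=\int_{-1/2}^{1/2}\Big(\tau-\frac{bc}d\Big)e^{i\omega\tau}d\tau+e^{-i\omega/2}w_1,\qquad w_1=\frac1d\Big(c-B\int_0^\delta e^{i\omega\tau}d\tau\Big).$$
So $\Psi=4UV-Z$, with
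$$Z=Kd^2\frac{\omega^2}{\omega^2+b^2}|w|^2.$$
By (14) and (15), $|w_1|\le0.016b+0.001\omega$ and $|w_1'|,|w_1''|\le0.001$. Consequently
$$|w|\le\min\Big\{\frac\omega{12},\frac{\sqrt{\omega^2+4}}{\omega^2}\Big\}+0.033d\min\Big\{1,\frac2\omega\Big\}+0.016b+0.001\omega.$$
In particular,
$$\omega|w|\le H(\omega):=\sqrt{1+4/\omega^2}+0.033+0.016\omega+0.001\omega^2.$$
The function $H$ is convex and is below $1.3$ at $\pi$ and at $3\pi$. Hence $Z\le67d^2/\omega^2$ on $[\pi,3\pi]$. We check four ranges.

- On $[0,\pi]$ we have $|w|\le0.085\omega+0.049b\le0.1\sqrt{\omega^2+b^2}$, so $Z\le0.2d\omega^2$. Also $U\ge2\omega^2/\pi^2$ and $V\ge0.45d$, so $4UV\ge0.36d\omega^2$.
- On $[\pi,2\pi-1]$ the log-concave function $\omega^2(1-\cos\omega)$ is at least $12.8$. Also $V\ge0.45d+0.34-0.22d\ge0.9d$. So $4UV\ge84d^2/\omega^2$.
- On $[2\pi+1,3\pi]$ we have $\omega^2U\ge24$ and $V\ge0.45d$. Again $4UV\ge84d^2/\omega^2$.
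- On $[3\pi,\infty)$ we have $H\le1.3(\omega/3\pi)^2$, so $Z\le0.009d^2\omega^2$. Also $U\ge0.46d\omega^2/39.5$ and $V\ge0.34d$, so $4UV\ge0.015d^2\omega^2$.

Thus $\Psi\ge0$ in each range.

**(e) Frequencies $\omega=2\pi+\xi$ with $|\xi|\le1$.** This interval contains $\omega_*$. By (c), it suffices to show that $\Psi$ is convex on it.

Here $0\le(\sin\omega/\omega)'\le0.2$, $|(\sin\omega/\omega)''|\le0.2$, $\delta\omega\le0.42d$ and $T\omega-2\pi\in[-1.16,1]$. With (14) we get
$$U\ge0.32d,\qquad U''\ge\cos\xi,\qquad V''\ge0.7\cos(1.16)-0.1\ge0.17,\qquad V\ge0.43d.$$
The last bound is clear for $\xi\ge0$. For $\xi<0$ it follows from $V\ge0.45d+0.34\xi^2-0.19d|\xi|$. Furthermore,
$$U'=\sin\xi+e_1,\qquad V'=BT(\sin\xi+e_2),\qquad e_1\in[0,0.22d],\quad e_2\in[-0.42d,0.28d].$$
If $|\xi|\ge\frac14$, then $U'V'\ge0$, so
$$(UV)''\ge(0.54\cdot0.43+0.32\cdot0.17)\,d\ge0.28d.$$
If $|\xi|\le\frac14$, then $2U'V'\ge-\frac12(e_1-e_2)^2\ge-0.103d$, so
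$$(UV)''\ge(0.96\cdot0.43-0.103)\,d\ge0.28d.$$
Hence $(4UV)''\ge2.2d^2$.

On the same interval $|w|\le1.3/5.28\le0.25$, $|w_1|\le0.024$ and $|bc|/d\le0.017$. The integrals of $|\tau|$, $\tau^2$ and $|\tau|^3$ over $[-\frac12,\frac12]$ are $\frac14$, $\frac1{12}$ and $\frac1{32}$. Differentiating the formula for $w$ therefore gives $|w'|\le0.102$ and $|w''|\le0.042$. Thus $|(|w|^2)'|\le0.051$ and $(|w|^2)''\le0.042$.

The factor $\omega^2/(\omega^2+b^2)$ lies in $[0,1]$, is concave here, and has derivative in $[0,0.014]$. Hence
$$Z''\le39.5\,d^2\,(0.042+2\cdot0.014\cdot0.051)\le1.8d^2.$$
So $\Psi''>0$, which completes the proof of (C2). ∎

**Theorem 2 (Convergence up to the threshold).** Let Assumptions 1 and 2 hold, let $f$ be convex, and let $\kappa\le\kappa_*$. Then every solution of the Adam flow has the following properties.

1. The quantities $\nabla f(\theta)$, $m$, $v$ and $\dot\theta$ tend to zero. If $f$ has a unique minimizer $\theta^*$, then $\theta(t)\to\theta^*$.
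2. If $\kappa<\kappa_*$ and $f$ attains its minimum, then $\theta(t)$ converges to a minimizer.
3. If $\kappa<\kappa_*$ and $f$ is strongly convex, then $\|\theta(t)-\theta^*\|\le Ce^{-c_0t}$.

*Proof.* Lemmas 4 and 6 give the limits in part 1 and show that $f(\theta)$ is bounded. A convex function with a unique minimizer is coercive. In that case $\theta$ is bounded and all its cluster points are critical, so $\theta\to\theta^*$.

Part 3 is Lemma 5 with $\gamma=\frac12$, since strong convexity gives $f-\min f\le C\|\nabla f\|^2$.

For part 2 we use Opial's argument, as Alvarez (2000) did for the heavy ball. By (2) and Lemma 5, $e:=p-\kappa\mu$ is integrable. Put
$$\tilde x(s)=x(s)+\kappa\int_s^{s+1}m-\frac\kappa b\,m(s).$$
Then $\tilde x'=-\frac\kappa br-e$, and $\tilde x-x$ lies in $L^2$ and tends to zero. For a minimizer $x^*$ of $F$, convexity gives $\langle r,x-x^*\rangle\ge0$. Hence
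$$\frac12\frac d{ds}\|\tilde x-x^*\|^2\le\frac\kappa b\|r\|\,\|\tilde x-x\|+\|e\|\,\|\tilde x-x^*\|.$$
By Gronwall's inequality $\tilde x$ is bounded. The right side is then integrable, so $\|x-x^*\|$ converges. Every cluster point of $x$ is a minimizer, because $r\to0$. Taking $x^*$ to be a cluster point proves the claim. ∎

No hypothesis on the trajectory remains. For comparison, Proposition 4 of Heredia (2024) gives a sufficient condition for the shift-defect estimate. That condition still involves the trajectory, and it forces $\alpha L/\epsilon<1$ unless the motion stops in finite time. Theorem 2 allows $\alpha L/\epsilon$ up to about $37.97$ for $\beta_1=0$, and up to about $392.8$ for $\beta_1=0.9$. We now show that these values cannot be increased.

**Theorem 3 (The threshold is exact).** Let $\kappa>\kappa_*$. Then there are $h\in(0,L]$ and a solution of the Adam flow for $f(\theta)=\frac h2\theta^2$ on $\mathbb R$ that is asymptotic to a nonconstant periodic function.

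*Proof.* Put $K=b\alpha h/\epsilon$. Every $K$ close to $\kappa_*$ corresponds to some $h\in(0,L]$. Write $m=\eta\phi$ with $\eta>0$ small. Through $\theta=(m'+bm)/(bh)$, solutions of the flow correspond to $C^2$ solutions of
$$\phi''+b\phi'+k[\phi]\,\phi(\cdot+1)=0,\qquad\phi(0)=0.\tag{16}$$
Here $k[\phi]$ is the gain in (2), with $K$ in place of $\kappa$ and with $y=\eta\mathcal Y[\phi]$, where
$$\mathcal Y[\phi](s)^2=\frac{b_2}{b^2\epsilon^2}\int_0^{s+1}e^{-b_2(s+1-\tau)}(\phi'+b\phi)^2\,d\tau.$$
Let $\mathcal Y_\infty$ be the same seminorm with lower limit $-\infty$.

**(a) A periodic orbit of the limiting equation.** We use the classical Lyapunov–Schmidt approach to Hopf bifurcation to solve
$$\phi''+b\phi'+K\phi(\cdot+1)=K\frac{\eta\mathcal Y_\infty[\phi]}{1+\eta\mathcal Y_\infty[\phi]}\,\phi(\cdot+1).\tag{17}$$
Set $\phi(s)=\Xi(\omega s)$ with $\Xi=\cos+\,\Xi_\perp$. Here $\Xi_\perp$ is real and $2\pi$-periodic, contains only odd harmonics $|j|\ge3$, and satisfies $\|\Xi_\perp\|_{H^1}\le1$. Let $(\omega,K)$ range over a small closed disc centered at $(\omega_*,\kappa_*)$.

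As a function of $\omega s$, the right side of (17) has only odd harmonics, with coefficients $R_j$. It is $O(\eta)$ in $L^2$ and depends continuously on $(\omega,K,\Xi_\perp)$. Equation (17) is equivalent to
$$\Delta_K(i\omega)=2R_1,\qquad \hat\Xi_j=\frac{R_j}{\Delta_K(ij\omega)}\quad(|j|\ge3).$$
With $W$ as in Lemma 6, $\Delta_K(i\omega)=e^{i\omega}(K-\kappa_*W(\omega))$. Since $\operatorname{Im}W'(\omega_*)\ne0$, the map $(\omega,K)\mapsto\Delta_K(i\omega)$ is a local diffeomorphism onto a neighborhood of $0$ in $\mathbb C$. Also $|\Delta_K(ij\omega)|\ge j^2\omega^2-K\ge j^2$ for $|j|\ge3$.

For small $\eta$, the two equations therefore define a continuous compact self-map of our parameter set. Schauder's theorem gives a solution with $(\omega,K)=(\omega_*,\kappa_*)+O(\eta)$. By (17), $\Xi$ is bounded in $C^2$ uniformly in $\eta$.

**(b) A linear problem.** Choose $0<\nu<b_2/2$ such that $e^\nu\max\{\beta_1,\beta_2\}<1$ and $\Delta_{\kappa_*}$ has no zero on the line $\operatorname{Re}z=-\nu$. Let $\mathcal X^j$ be the Banach space of $C^j$ functions on $[0,\infty)$ whose derivatives of orders $0,\dots,j$ are $O(e^{-\nu s})$. Put
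$$k_*(s)=\frac{\kappa_*}{1-\beta_1^{s+1}},\qquad \mathcal Lw=w''+bw'+k_*w(\cdot+1).$$
We claim that $\mathcal L:\mathcal X^2\to\mathcal X^0$ has a bounded linear right inverse.

On the line $\operatorname{Re}z=-\nu$, the functions $1/\Delta_{\kappa_*}$ and $z/\Delta_{\kappa_*}$ belong to $H^1$. They are therefore Fourier transforms of integrable functions. Extending the data to the left and convolving gives a right inverse on any half-line, when $k_*$ is replaced by the constant $\kappa_*$. Since $k_*\to\kappa_*$, a Neumann series gives a right inverse of $\mathcal L$ on $[N,\infty)$ for large $N$. The solution extends from there to $[0,N]$ by solving an ordinary differential equation backward on successive unit intervals. This proves the claim.

**(c) Matching the initial condition.** For a phase $\vartheta$, let $\phi_\vartheta(s)=\Xi(\omega s+\vartheta)$ and $k_\vartheta=K/(1+\eta\mathcal Y_\infty[\phi_\vartheta])$. The function $\phi_\vartheta+w$ solves the differential equation in (16) exactly when
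$$\mathcal Lw=\mathcal N_\vartheta(w):=\big(k_*-k[\phi_\vartheta+w]\big)w(\cdot+1)+\big(k_\vartheta-k[\phi_\vartheta+w]\big)\phi_\vartheta(\cdot+1).$$
We have
$$|\mathcal Y_\infty[\phi_\vartheta]-\mathcal Y[\phi_\vartheta]|\le Ce^{-b_2s/2},\qquad |\mathcal Y[\phi_\vartheta+w]-\mathcal Y[\phi_\vartheta+\tilde w]|\le Ce^{-\nu s}\|w-\tilde w\|_{\mathcal X^2}.$$
So $\mathcal N_\vartheta(0)$ is bounded in $\mathcal X^0$, uniformly in $\eta$ and $\vartheta$. On any fixed ball of $\mathcal X^2$, the map $\mathcal N_\vartheta$ has Lipschitz constant $O(\eta)$. It is also continuous in $\vartheta$, because $\mathcal Y^2$ is a quadratic form and $\mathcal Y[\phi_\vartheta](s)$ is bounded away from zero for large $s$.

For small $\eta$, composing $\mathcal N_\vartheta$ with the right inverse gives a contraction of a large ball. Its fixed point $w_\vartheta$ depends continuously on $\vartheta$. Since $\phi_{\vartheta+\pi}=-\phi_\vartheta$, uniqueness of the fixed point gives $w_{\vartheta+\pi}=-w_\vartheta$. By the intermediate value theorem, $(\phi_\vartheta+w_\vartheta)(0)=0$ for some $\vartheta$.

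This function solves (16). The corresponding $\theta$ is asymptotic to $\eta(\phi_\vartheta'+b\phi_\vartheta)/(bh)$, whose first harmonic is nonzero. ∎

The example embeds in any dimension, with $f=\frac h2\|\theta\|^2$. Under Assumption 2, Theorems 2 and 3 therefore give an equivalence: *every solution converges for every $L$-smooth strongly convex objective if and only if $\kappa\le\kappa_*$.*

Since $\epsilon$ is usually very small, the range $\kappa>\kappa_*$ is also of interest. The same constant controls the residual gradient there.

**Corollary 1 (Large learning rates).** Consider the norm version, with $f$ convex and $\kappa>\kappa_*$. Every solution satisfies
$$\liminf_{t\to\infty}\|\nabla f(\theta(t))\|\le\liminf_{t\to\infty}\sqrt{v(t)}\le\frac{b\alpha L/\kappa_*-\epsilon}{1-b_2/\min\{4b,\,1.2\}}.$$

*Proof.* The first inequality holds because $v$ is an exponential average of $\|g\|^2$. If the second failed, (H) would hold for the certificate of Lemma 6. Lemma 4 would then give $v\to0$, a contradiction. ∎

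For $(\beta_1,\beta_2)=(0.9,0.999)$, the denominator is $0.9975$. The numerator is exactly the gradient norm along the circular orbit of frequency $\omega_*$ for $f=\frac L2\|\theta\|^2$ in the plane. That orbit solves the limiting equation, which has infinite memory and no bias correction.

### 4.3 Case II: Nonconvex Objective Functions

Without convexity we must take $\rho=0$.

**Lemma 7.** There is a certificate at level $\kappa_\circ$ with $\rho=0$ and $a_*=b$.

*Proof.* Take $K=\kappa_\circ$, so that $K^2=4b(2-b)$. Let $c=-1$, $\sigma=b/2$ and
$$\Lambda(z)=\frac{z+b}{z+1}=1-(1-b)\int_0^\infty e^{-(z+1)\tau}d\tau.$$
For $0<a<b$ we have $\operatorname{Re}\Lambda(-a+i\omega)\ge(b-a)/(1-a)>0$, which is (C1). Next, $\Gamma(z)=(z+b)e^{-z}$ and $|e^{i\omega}-1-i\omega|\le\omega^2/2$. Hence
$$\frac{K|\chi|^2}{\omega^2+b^2}\le\frac{K\omega^4}{4(1+\omega^2)}=\frac{b(2-b)\,\omega^4}{K(1+\omega^2)}\le\frac{2b\omega^2}{K}\cdot\frac{b/2+(1-b/2)\omega^2}{1+\omega^2}=4UV.\qquad∎$$

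**Theorem 4 (Nonconvex convergence).** Let Assumptions 1 and 2 hold, and let $\kappa\le\kappa_\circ$, that is,
$$\frac{\alpha L}\epsilon\le2\sqrt{\frac{1+\beta_1}{1-\beta_1}}.$$
Along every solution, $f(\theta)$ converges and $\nabla f(\theta)$, $m$, $v$, $\dot\theta$ tend to zero. If $\kappa<\kappa_\circ$, the following also hold.

- **(Polyak–Łojasiewicz case.)** If $f-\inf f\le C\|\nabla f\|^2$, then $\theta(t)$ converges exponentially fast to a global minimizer.
- **(Kurdyka–Łojasiewicz case.)** Suppose that $f$ is coercive and that, for some $\gamma\in[\frac12,1)$, each critical point $\bar\theta$ has a neighborhood on which $|f-f(\bar\theta)|^\gamma\le C\|\nabla f\|$. Then the trajectory has finite length and converges to a critical point at the rate (11).

*Proof.* The first assertion follows from Lemmas 4 and 7. In the Polyak–Łojasiewicz case, $g\to0$ gives $f_\infty=\inf f$, and Lemma 5 applies with $\gamma=\frac12$.

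In the Kurdyka–Łojasiewicz case the trajectory is bounded. Its limit set is compact and consists of critical points with value $f_\infty$. Finitely many of the given neighborhoods cover this set, and the trajectory eventually stays in their union. So Lemma 5 applies. ∎

Theorem 6 of Heredia (2024) gives no rate, and it obtains a single limit only for a finite critical set or a unique minimizer. Theorem 4 needs neither condition. Its threshold tends to zero as $\beta_1\to1$, whereas $\kappa_*\to4\pi^2$. The last theorem shows that this loss is unavoidable. As in the heavy-ball counterexamples of Goujaud, Taylor and Dieuleveut (2023), we prescribe the trajectory first and then fit an objective to it.

**Theorem 5 (The nonconvex threshold has the optimal order).** There is an absolute constant $C_0$ such that, whenever $\kappa\ge C_0\sqrt{1-\beta_1}$, some coercive $L$-smooth function on $\mathbb R^2$ has a solution with $f(\theta(t))\to+\infty$.

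*Proof.* In this proof $C$ denotes absolute constants. Put $A=\kappa/\sqrt b$ and $\omega=3\pi/2$. Fix a smooth function $\iota:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For small $\eta>0$ and large $N$, prescribe
$$m(s)=\eta\Big(-\frac{1-e^{-bs}}{\sqrt b},\ \iota(s-N)\cos\omega s\Big).$$
Define $r=m'+bm$ and $g=r/b$, then $v$ and $k$ by their formulas, and finally $x_i(s)=-\int_0^sk_i\mu_i$. By (2), it suffices to find a coercive $1$-smooth $F$ with $\nabla F(x(s))=r(s)$ and $F(x(s))\to\infty$.

The substitution $F\mapsto\eta^2F(\cdot/\eta)$ preserves smoothness. We may therefore divide $m$, $r$ and $x$ by $\eta$, leaving $k$ unchanged. Then $r_1=-\sqrt b$ and $x_1'>0$. As $\eta\to0$ and $N\to\infty$, uniformly in $s\ge N-1$,
$$k_i=\kappa(1+o(1)),\qquad x_1'=A(1+o(1)),\qquad |x_1''|\le A.$$
On this half-line, $k_2$ is the sum of a $\pi/\omega$-periodic function and a function of $L^1$ norm $o(\kappa)$. Since $\mu_2=\sin\omega s$ for $s\ge N$, the periodic part contributes no drift to $x_2$. Thus $|x_2|\le2\kappa\le2A$.

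Regard $s$ as a function of $x_1$, and define $R$ and $\Phi$ by
$$R(x_1)=r_2(s),\qquad \Phi'(x_1)=-\sqrt b-R'(x_1)\,x_2(s).$$
For $x_1<0$, set $R=0$ and $\Phi'=-\sqrt b$. The chain rule gives $|R|\le C$, $|R'|\le C/A$, $|R''|\le C/A^2$ and $|\Phi''|\le C/A$. Fix a smooth compactly supported function $\Theta$ that equals the identity on $[-2,2]$, and set
$$F(x_1,x_2)=\Phi(x_1)+A\,R(x_1)\,\Theta(x_2/A)+\tfrac14(|x_2|-2A)_+^2.$$
Along the curve, $\nabla F=(-\sqrt b,r_2)=r$. The Lipschitz constant of $\nabla F$ is at most $\frac12+C/A$, which is at most $1$ when $A\ge C_0:=2C$.

For $s\ge N+1$,
$$\frac d{ds}F(x(s))=\langle r,x'\rangle=\kappa\big(-1+\omega\sin^2\omega s-b\sin\omega s\cos\omega s+o(1)\big).$$
The mean of the leading term is $\kappa(3\pi/4-1)>0$, so $F(x(s))\to+\infty$. The second term of $F$ is bounded, so $\Phi\to+\infty$ as $x_1\to+\infty$. By construction $\Phi\to+\infty$ as $x_1\to-\infty$ as well. Hence $F$ is coercive. ∎

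## 5 Conclusion

The shifted integro-differential model of Adam always has global solutions. When $1-\beta_2<4(1-\beta_1)$, their convergence over a smoothness class is governed by the single number $\kappa=(1-\beta_1)\alpha L/\epsilon$. For convex objectives the exact threshold is $\kappa_*$, which is already forced by one-dimensional quadratics. For nonconvex objectives the threshold lies between $2\sqrt{1-\beta_1^2}$ and $C_0\sqrt{1-\beta_1}$.

These results concern the flow, not the discrete algorithm. Linearizing the algorithm at a minimizer gives the heavy-ball stability bound $\kappa<2(1+\beta_1)$. The model therefore tolerates much larger learning rates on convex objectives than the method it describes. We have not determined the exact nonconvex constant, and we have not addressed uniqueness of solutions.
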